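# Transient Growth under Unbiased Low-Rank Sampling: Lower Bounds and a Kreiss-Type Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergent linear iteration admits mean-square stable, unbiased rank-$r$ sampling exactly when its squared eigenvalue moduli sum to less than $r$. This criterion does not limit how large the iterates become before they decay. We show that the least transient growth over all sampling distributions is governed by the same sum, averaged over a small random perturbation of the matrix. At rank one, this determines the optimal total second moment of every $d\times d$ matrix within a factor $ed$, and the order of this factor is sharp. At higher ranks, our bounds match up to polynomial factors in $d$ and an additive term that depends only on the exact iteration. As applications, we find the exact exponential size of the unavoidable transient for a family of strict contractions, and we characterize when the optimal growth factor holds with a constant prefactor.

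## 1 Introduction

A step of the iteration $x_{k+1}=Ax_k$ becomes cheaper when $A\in\mathbb R^{d\times d}$ is replaced by a random matrix of small rank. Fix an integer $1\le r\le d$, and call a law *admissible* if
$$\mathbb ER=A,\qquad \operatorname{rank}R\le r\ \text{a.s.},\qquad \mathbb E\|R\|_F^2<\infty .$$
For independent samples $R_0,R_1,\dots$, Liu (2026) proved that the best asymptotic mean-square growth factor is
$$q_r(A)=\max\{\rho(A)^2,\mathcal E(A)/r\},\qquad \mathcal E(A):=\sum_i|\lambda_i(A)|^2 .$$
Stable sampling is therefore possible exactly when $\rho(A)<1$ and $\mathcal E(A)<r$.

A stable sampler can still be unusable. For example, let $d=101$ and $A=N/2$, where $N$ has ones on the superdiagonal. Keep one nonzero entry, chosen uniformly, and multiply it by $100$. This law has rank one and growth factor zero. The exact iteration halves the norm at least at every step, yet from $x_0=e_d$ the sampled one has $\mathbb E\|x_{100}\|_2^2=25^{100}$.

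Is such a transient caused by the sampler or by the rank? Put $m_k:=\mathbb E\|R_{k-1}\cdots R_0\|_F^2$, which is within a factor $d$ of the worst second moment over unit initial states. Taking infima over admissible laws, define the optimal *total* and *peak* moments
$$J_r(A):=\inf\sum_{k\ge1}m_k,\qquad T_r(A):=\inf\sup_{k\ge1}m_k .$$
We study how small these can be, and which rank keeps them below a prescribed level. Controlling transients is the first open direction raised by Liu.

The answer comes from perturbing $A$. Let $W$ be uniform on the sphere $\{W\in\mathbb C^{d\times d}:\|W\|_F^2=d^2\tau\}$, so that its entries have variance $\tau$. Define the *smoothed spectral energy*
$$\Lambda(\tau):=\mathbb E\,\mathcal E\big((I+W)A\big).$$
We assume $A\ne0$ throughout. Then $\Lambda$ increases continuously and strictly from $\mathcal E(A)$ to infinity (Lemma B.1). When $\mathcal E(A)<r$, let $\tau_r$ solve $\Lambda(\tau_r)=r$. For every $A$, let
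$$K_r:=\sup_{\tau>0}\frac{\Lambda(\tau)-r}{r\tau}.$$
At rank one, we prove
$$\frac1{\tau_1}\le J_1(A)\le\frac{ed}{\tau_1},\qquad K_1\le T_1(A)\le 3ed\,K_1 .$$
The lower bounds hold at every rank. The upper bounds extend with polynomial factors and one additive resolvent term. Consequently, the least rank giving total moment $J$ lies between $\Lambda(1/J)$ and $\lceil\Lambda(8d/J)\rceil$, once $J$ exceeds a level set by the exact iteration. Liu's threshold is the limit $J\to\infty$.

The two thresholds can be far apart. For a tridiagonal convection–diffusion matrix of norm at most $0.9$, rank $0.16d$ suffices for stability. At rank $0.2d$, however, the best possible peak is $4^{d+o(d)}$, and it remains exponential at every rank fraction below $0.65$. We also decide for which matrices some law satisfies $m_k\le Cq_r(A)^k$ for all $k$.

## 2 Related work

Benzing et al. (2019) and Barnes et al. (2025) constructed unbiased low-rank approximations with least Frobenius error. Our sampler uses the device of Benzing et al., which conjugates a projection with prescribed diagonal by random signs.

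The closest work is Liu (2026), whose rank–moment inequality starts our lower bound. Appendix C of that paper bounds transients from above by the condition number of a quadratic metric. It finds the sharp conditioning exponents for each fixed matrix, with constants depending on a Jordan basis. Those exponents constrain quadratic certificates. Our bounds constrain the actual moments of every law, and their constants are explicit.

For deterministic powers, the Kreiss matrix theorem determines $\sup_k\|A^k\|_2$ from the resolvent within a factor $ed$ (Kreiss, 1962; Spijker, 1991). In its pseudospectral form, it measures how fast perturbations push the spectral radius above one (Trefethen and Embree, 2005). The constant $K_r$ plays this role for the constraint $\mathcal E(A)\le r$. Our main tool is a quantitative form of Mirsky's (1958) identity $\inf_S\|SAS^{-1}\|_F^2=\mathcal E(A)$. The spectral sensitivity of our Toeplitz example is classical (Reichel and Trefethen, 1992).

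Banks et al. (2021) proved a conjecture of Davies (2007) by showing that a small complex Gaussian perturbation has well-conditioned eigenvectors. We use their eigenvector normalization. We also use the fact that eigenvalue condition numbers give the quadratic variation of eigenvalues under noise (Bourgade and Dubach, 2020), and the subharmonicity of spectral functions (Aupetit, 1991). Regularization provides coordinates for a perturbed matrix, whereas unbiasedness requires coordinates for $A$ itself. We pass from one to the other by complex interpolation of a family of Hilbert norms (Wiener and Masani, 1957; Coifman et al., 1982).

## 3 Factorizations and sampling

We first show that a suitable factorization of $A$ gives a sampler with a small transient. We then extract such a factorization from any sampler. Write $\mathcal M^*(P):=\mathbb E[R^\top PR]$, so that $m_k=\operatorname{tr}(\mathcal M^*)^k(I)$. Let $J_0:=\sum_{k\ge1}\|A^k\|_F^2$ be the total moment of the exact iteration.

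### 3.1 Sampling from a factorization

Write $A=XY$ with $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{n\times d}$, and sample $R=X\Xi Y$ with $\mathbb E\Xi=I$. Then
$$R_{k-1}\cdots R_0=X\,\Xi_{k-1}B\,\Xi_{k-2}\cdots B\,\Xi_0\,Y,\qquad B:=YX .$$
The reversed product $B$ is repeated, while the outer factors occur once. We call $\gamma:=\|X\|_F^2\|Y\|_F^2$ the *cost* of the factorization.

**Proposition 3.1 (Upper bounds from a factorization).** *Suppose $\|B\|_2\le1$ and $\delta:=r-\|B\|_F^2\ge0$.*

1. *We have $T_r(A)\le3\gamma$.*
2. *If $\delta>0$ and $\rho(A)<1$, then $J_r(A)\le J_0+2\gamma/\delta$. For $r=1$, also $J_1(A)\le\gamma/\delta$.*

*Each bound is realized by a law with finite support.*

The proof is in Appendix A.

### 3.2 Lower bounds from perturbed spectra

For any factorization, $(I+W)A$ and $Y(I+W)X$ have the same nonzero eigenvalues. The entries of $W$ are centered and uncorrelated. Schur's inequality $\mathcal E(M)\le\|M\|_F^2$ therefore gives
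$$\Lambda(\tau)\le\mathbb E\|Y(I+W)X\|_F^2=\|B\|_F^2+\tau\gamma. \tag{3.1}$$
We combine this with Proposition A.4 of Liu (2026): for an admissible law and $P,Q\succ0$,
$$\mathcal M^*(P)\preceq Q\quad\Longrightarrow\quad \operatorname{tr}(Q^{-1}A^\top PA)\le r. \tag{3.2}$$

**Proposition 3.2 (Lower bounds for every law).** *If an admissible law has $\sum_{k\ge1}m_k\le J<\infty$, then $\Lambda(1/J)\le r$. If it has $\sup_{k\ge1}m_k\le T<\infty$, then $\Lambda(\tau)\le r(1+T\tau)$ for every $\tau>0$.*

*Proof.* Let $Q=\sum_{k\ge1}(\mathcal M^*)^k(I)$. Then $\operatorname{tr}Q\le J$ and $\mathcal M^*(I+Q)=Q$. For $0<\eta<1$, put $Y=(Q+\eta I)^{1/2}$ and $X=AY^{-1}$. Since $\mathcal M^*(Y^2+(1-\eta)I)\preceq Y^2$, implication (3.2) gives
$$\|YX\|_F^2+(1-\eta)\|X\|_F^2\le r,\qquad \|Y\|_F^2\le J+d\eta. \tag{3.3}$$
By (3.1), $\Lambda\big((1-\eta)/(J+d\eta)\big)\le r$. Let $\eta\downarrow0$.

For the second claim, put $c=1+T\tau$. The law of $R/\sqrt c$ is admissible for $A/\sqrt c$ and has total moment at most $T/(c-1)=1/\tau$. The smoothed energy of $A/\sqrt c$ is $\Lambda/c$, so the first claim gives $\Lambda(\tau)\le rc$. ∎

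Appendix A.3 extends both statements to independent time-varying laws whose moment bounds hold from every starting time.

## 4 Optimal Transient Growth

### 4.1 Coordinates from random perturbations

To match these lower bounds, we must reverse (3.1). On its range, a generic perturbed matrix has an eigenbasis, in which Schur's inequality is an equality. Using this basis for $A$ introduces an error of order $\|W\|_2$ times its condition number, and this error need not be small.

We avoid the error by viewing $A$ as the center of the disc $w\mapsto(I+wW)A$. The eigenbases on the boundary circle define metrics, and these metrics come from a holomorphic family of coordinates on the disc. Each norm at the center is then at most its boundary average.

**Theorem 4.1 (Factorization at a given noise level).** *For every $\tau>0$, there is a real factorization $A=XY$ with inner dimension $\operatorname{rank}A$ such that*
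$$\|B\|_F^2\le\Lambda(\tau),\qquad \gamma\le d\,\frac{\Lambda(e\tau)-\Lambda(\tau)}{\tau},\qquad \|B\|_2\le\max_{\|W\|_F\le d\sqrt\tau}\rho\big((I+W)A\big).$$

The proof is in Appendix B. Applying the theorem at noise level $d\tau$ gives
$$\Lambda(\tau)\le\inf_{A=XY}\mathbb E\|Y(I+W)X\|_F^2\le\Lambda(ed\,\tau),$$
where $W$ has variance $\tau$. Thus fixing the coordinates before seeing the perturbation costs at most a factor $ed$ in its variance.

### 4.2 The optimal moments and the required rank

For $r\ge2$, the condition $\|B\|_2\le1$ no longer follows from $\|B\|_F^2\le r$. When $\rho(A)<1$, we enforce it through the gain of the exact iteration,
$$h:=\sup_{|z|\ge1}\|G(z)\|_2,\qquad G(z):=A(zI-A)^{-1}.$$
It satisfies $\sqrt{J_0/d}\le h\le2J_0+\tfrac12$ (Appendix B.4). For a strict contraction, $h\le\|A\|_2/(1-\|A\|_2)$.

**Theorem 4.2 (Optimal total moment).** *Suppose $\rho(A)<1$ and $\mathcal E(A)<r$. Then*
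$$\max\Big\{J_0,\frac1{\tau_r}\Big\}\le J_r(A)\le J_0+2d\max\Big\{\frac e{\tau_r},\,d^2h^2\Big\}.$$
*For $r=1$, we have $1/\tau_1\le J_1(A)\le ed/\tau_1$. Here the left inequality is an equality when $A$ has rank one, and $ed$ cannot be replaced by any number smaller than $d$.*

**Theorem 4.3 (Kreiss-type theorem for the peak).** *For every $A$ and $r$, we have $T_r(A)\ge K_r$. Conversely, $T_1(A)\le3ed\,K_1$, and if $\rho(A)<1$, then*
$$T_r(A)\le3dr\,(eK_r+d^2h^2).$$

Whenever the exact iteration has polynomially bounded total moment, the terms involving $J_0$ and $h$ are polynomial in $d$. Any larger transient is then determined by $\Lambda$, up to polynomial factors.

**Corollary 4.4 (Rank for a prescribed transient).** *Suppose $\rho(A)<1$ and $J\ge4d^3h^2$. The least $r$ with $J_r(A)\le J$ satisfies*
$$\Lambda(1/J)\le r\le\lceil\Lambda(8d/J)\rceil .$$

*Proof.* The lower bound follows from Proposition 3.2 and continuity. If $r\ge\Lambda(8d/J)$, then $\tau_r\ge8d/J$. Since $J_0\le dh^2\le J/4$, Theorem 4.2 gives $J_r(A)\le J/4+eJ/4<J$. If the ceiling exceeds $d$, take $r=d$ and $R=A$. ∎

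### 4.3 A resolvent formula

The function $\Lambda$ can be estimated by computing eigenvalues of perturbed matrices. It also has a deterministic description. With $dm$ denoting area, set
$$\Psi(\epsilon):=\mathcal E(A)+\frac2\pi\int_{\mathbb C}\sum_i\log^+\!\big(\epsilon\,\sigma_i(G(z))\big)\,dm(z).$$

**Proposition 4.5 (Resolvent form).** *For every $\tau>0$, we have $\Psi(\sqrt{\tau/2})\le\Lambda(\tau)\le\Psi(d\sqrt\tau)$.*

The rank needed beyond Liu's threshold is therefore an integral over the region where the resolvent is large, counted with multiplicity. The proof is in Appendix C.1.

## 5 When the Transient Can Be Controlled

### 5.1 A convection–diffusion example

Let $A_d=aN+bN^\top$, with $a>b>0$ and $a+b<1$. This is the Jacobi matrix of an upwind discretization of a damped convection–diffusion equation. Its spectrum is real, and
$$\|A_d\|_2\le a+b,\qquad \mathcal E(A_d)=\operatorname{tr}A_d^2=2ab(d-1).$$

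**Theorem 5.1 (Exact exponential transient).** *Suppose $r/d\to\theta\in(2ab,a^2+b^2)$. Let $t\in(1,a/b)$ solve $a^2/t+b^2t=\theta$. Then*
$$\lim_{d\to\infty}T_r(A_d)^{1/d}=\lim_{d\to\infty}J_r(A_d)^{1/d}=t .$$

For $r\ge\|A_d\|_F^2=(a^2+b^2)(d-1)$, the factorization $A_d=A_d\cdot I$ gives $T_r\le3dr$. Exponential transients thus end at the rank fraction $a^2+b^2$. Its ratio to the stability threshold $2ab$ is unbounded as $b\downarrow0$.

The table evaluates the theorem for $a=0.8$ and $b=0.1$.

| Rank fraction $\theta$ | $\downarrow0.16$ | $0.20$ | $0.34$ | $0.416$ | $\uparrow0.65$ |
|---|---|---|---|---|---|
| Base $t$ of the optimal peak | $8$ | $4$ | $2$ | $1.6$ | $1$ |

### 5.2 The complete criterion for a constant prefactor

Liu (2026) distinguishes three properties at the optimal factor: attainment, a uniform bound $Cq_r(A)^k$, and a quadratic certificate. That paper classifies the first and third. We classify the second.

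Let $\ell$ be the largest Jordan block size of $A$ restricted to its range. This restriction keeps the blocks at nonzero eigenvalues and shortens each block at zero by one.

**Theorem 5.2 (Optimal prefactor).** *Let $q=q_r(A)>0$.*

1. *If $\rho(A)^2>\mathcal E(A)/r$, some admissible law has $\sup_km_k/q^k<\infty$ if and only if the eigenvalues of modulus $\rho(A)$ are semisimple.*
2. *If $\mathcal E(A)/r\ge\rho(A)^2$, such a law exists if and only if $\ell=1$. Equivalently, all nonzero eigenvalues are semisimple and all Jordan blocks at zero have size at most two.*
3. *If $\mathcal E(A)/r>\rho(A)^2$, then as $\varepsilon\downarrow0$ the infimum of $\sup_{k\ge1}m_k/(q+\varepsilon)^k$ over admissible laws is $\Theta_{A,r}(\varepsilon^{-(\ell-1)})$.*

In the third regime, Liu's quadratic certificates give the prefactor $\varepsilon^{-s}$, where $s+1$ is the largest Jordan block size of $A$. If a chain at zero has length at least two and is longer than every chain at a nonzero eigenvalue, exactly one power of $\varepsilon$ can be saved. Otherwise no law improves that exponent.

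## 6 Conclusion and Discussion

The spectral energy of $A$ decides whether stable sampling exists. Its growth under random perturbation gives a lower bound on the transient of every sampler, and Theorem 4.1 turns the same quantity into a construction.

Two limitations remain. For $r\ge2$, our upper bounds contain $h^2$, and we have not determined whether $\sup_k\|A^k\|_2^2$ can replace it in Theorem 4.3. We also make no claim about the computational cost of finding the factorization.

## Appendix A. Proofs of the sampling bounds

### A.1 A sampler with two moment bounds

**Lemma A.1.** *Let $Z$ be real symmetric with $0\preceq Z\preceq I_n$ and $\operatorname{tr}Z\le r$. There is a finitely supported real symmetric random matrix $\Xi$ of rank at most $r$ such that*
$$\mathbb E\Xi=I,\qquad \mathbb E[\Xi Z\Xi]\preceq I,\qquad \mathbb E[\Xi H\Xi]\preceq3\operatorname{tr}(H)I\quad\text{for every real }H\succeq0 .$$

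*Proof.* If $r\ge n$, take $\Xi=I$. Otherwise, rotate $Z$ and increase its eigenvalues so that $Z=\operatorname{diag}(p)$, with $p\in[0,1]^n$ and $\sum_ip_i=r$.

Suppose first that every $p_i$ is positive. By the Schur–Horn theorem (Horn, 1954), $p$ is the diagonal of a real orthogonal projection $\Pi$ of rank $r$. The matrix $\Omega=Z^{-1/2}\Pi Z^{-1/2}$ satisfies
$$\Omega\succeq0,\qquad \Omega_{ii}=1,\qquad \operatorname{rank}\Omega\le r,\qquad \Omega Z\Omega=\Omega .$$
These conditions are closed and imply $|\Omega_{ij}|\le1$. By compactness, such an $\Omega$ also exists when some $p_i$ vanish.

Let $D$ be diagonal with independent uniform signs, and set $\Xi=D\Omega D$. Then $\mathbb E\Xi=I$ and $\Xi Z\Xi=\Xi$, which gives the first two claims. Expanding the fourth moments of the signs gives
$$\mathbb E[\Xi H\Xi]=H+\Omega\circ\Omega\circ H+\operatorname{diag}\Big(\sum_j\Omega_{ij}^2H_{jj}\Big)_i-2\operatorname{diag}(H_{ii})_i ,$$
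where $\circ$ is the entrywise product. The first two terms are positive semidefinite with trace $\operatorname{tr}H$. The third is at most $\operatorname{tr}(H)I$, and the last is negative semidefinite. ∎

### A.2 Proof of Proposition 3.1

Put $Q=Y^\top Y$ and $R=X\Xi Y$.

*Peak.* Apply Lemma A.1 with $Z=B^\top B$. Then $\mathcal M^*(Q)\preceq Q$ and $\mathcal M^*(I)\preceq3\|X\|_F^2Q$. Hence $m_k\le3\|X\|_F^2\operatorname{tr}Q=3\gamma$ for all $k\ge1$.

*Total.* Suppose that, for some $s>0$, the matrix $Z=B^\top B+sX^\top X$ satisfies the hypotheses of Lemma A.1. The resulting law has $\mathcal M^*(Q+sI)\preceq Q$. Iterating and taking traces gives
$$\sum_{k\ge1}m_k\le\|Y\|_F^2/s. \tag{A.1}$$
For $r=1$, take $s=\delta/\|X\|_F^2$. Then $\operatorname{tr}Z=1$, so $Z\preceq I$, and (A.1) gives $\gamma/\delta$.

For general $r$, take $s=\delta/(2\|X\|_F^2)$. Since $\rho(B)=\rho(A)<1$, we may define
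$$\Gamma=s\sum_{k\ge0}(B^k)^\top X^\top XB^k,\qquad P=I+\Gamma,\qquad L=I-B^\top B\succeq0 .$$
Replace the factors by $X'=XP^{-1/2}$ and $Y'=P^{1/2}Y$. Because $B^\top\Gamma B+sX^\top X=\Gamma$, the corresponding matrix $Z'$ is
$$Z'=P^{-1/2}(B^\top B+\Gamma)P^{-1/2}=I-P^{-1/2}LP^{-1/2}\preceq I .$$
From $P^{-1}\succeq I-\Gamma$ we get $\operatorname{tr}Z'\le\|B\|_F^2+\operatorname{tr}(\Gamma L)$. Moreover, $BLB^\top=BB^\top(I-BB^\top)\preceq I-BB^\top$, so
$$\sum_{k\ge0}B^kL(B^k)^\top\preceq L+\sum_{k\ge0}B^k(I-BB^\top)(B^k)^\top\preceq2I .$$
Thus $\operatorname{tr}(\Gamma L)\le2s\|X\|_F^2=\delta$, and $\operatorname{tr}Z'\le r$. Since $XB^kY=A^{k+1}$, inequality (A.1) for the new factors gives the bound $\|Y'\|_F^2/s=2\gamma/\delta+J_0$. ∎

### A.3 Time-varying laws

Let the $R_j$ be independent with admissible laws, and suppose the total moment from every starting time $j$ is at most $J$. Let $Q_j$ be the sum of the right second moments of the products starting at $j$. Then $\mathbb E[R_j^\top(I+Q_{j+1})R_j]=Q_j$.

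Put $Y_j=(Q_j+\eta I)^{1/2}$ and $B_j=Y_{j+1}(I+W)AY_j^{-1}$, with the same $W$ for all $j$. As in Proposition 3.2, $\mathbb E\|B_j\|_F^2\le r$ at $\tau=(1-\eta)/(J+d\eta)$.

Now $((I+W)A)^k=Y_k^{-1}B_{k-1}\cdots B_0Y_0$. The singular value inequalities of Weyl and Horn, followed by the arithmetic–geometric mean inequality, give
$$\mathcal E((I+W)A)\le(1+J/\eta)^{1/k}\sum_i\prod_{j<k}\sigma_i(B_j)^{2/k}\le\frac{(1+J/\eta)^{1/k}}{k}\sum_{j<k}\|B_j\|_F^2 .$$
Take expectations, let $k\to\infty$, and then let $\eta\downarrow0$. This gives $\Lambda(1/J)\le r$. The peak bound follows by the same rescaling as before.

## Appendix B. Proofs of the main results

Let $n=\operatorname{rank}A$. Write $A=X_0Y_0$, where $X_0\in\mathbb R^{d\times n}$ has orthonormal columns and $Y_0$ has rank $n$. Define
$$M(W):=Y_0(I+W)X_0,\qquad f(W):=\mathcal E(M(W))=\mathcal E((I+W)A).$$
The matrix $M(0)$ represents $A$ on its range.

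The affine map $M$ is onto $\mathbb C^{n\times n}$. Hence the discriminant of the characteristic polynomial of $M(W)$ is a nonzero polynomial in $W$. Call $W$ *regular* if the discriminant does not vanish there. For regular $W$, write
$$M(W)=\sum_i\lambda_iv_iu_i^*,\qquad \|v_i\|_2=1,\qquad u_i^*v_j=\delta_{ij},$$
and set $\chi(W):=\sum_i\|u_i^*Y_0\|_2^2>0$. We write $\langle\cdot\rangle_\tau$ for the average over the ball $\|W\|_F\le d\sqrt\tau$.

### B.1 Growth of the smoothed energy

**Lemma B.1.** *The function $\Lambda$ is continuous, strictly increasing, unbounded, and convex in $\log\tau$. Moreover,*
$$\langle f\rangle_\tau\le\Lambda(\tau),\qquad \tau\langle\chi\rangle_\tau\le\Lambda(e\tau)-\Lambda(\tau).$$

*Proof.* Continuity follows from that of $f$. Jensen's formula and the identity $|\lambda|^2=4\int_0^\infty t\log^+(|\lambda|/t)\,dt$ give
$$f(W)=4\int_0^\infty t\left[\frac1{2\pi}\int_0^{2\pi}\log\left|\det\Big(I-\frac{M(W)}{te^{i\theta}}\Big)\right|d\theta\right]dt .$$
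The bracket is nonnegative and plurisubharmonic in $W$, so $f$ is plurisubharmonic. On each complex line through zero, its circle means are nondecreasing and convex in the logarithm of the radius. Averaging over lines gives these properties for $\Lambda$. Monotonicity gives $\langle f\rangle_\tau\le\Lambda(\tau)$.

Near a regular point, the eigenvalues are holomorphic, with $\partial\lambda_i/\partial W_{ab}=(u_i^*Y_0)_a(X_0v_i)_b$. There the Laplacian on $\mathbb R^{2d^2}$ is
$$\Delta f=4\sum_{i,a,b}|\partial\lambda_i/\partial W_{ab}|^2=4\chi .$$
Globally, $\Delta f$ is a nonnegative measure, and the irregular points have volume zero. Thus $\Delta f\ge4\chi\,dW$, and $\chi$ is locally integrable.

Let $\mathbb B_\varrho$ be the ball of radius $\varrho$. Between two radii, the spherical mean of a subharmonic function increases by $\int\Delta f(\mathbb B_\varrho)/|\partial\mathbb B_\varrho|\,d\varrho$ (Hayman and Kennedy, 1976). Substituting $|\partial\mathbb B_\varrho|=2d^2|\mathbb B_\varrho|/\varrho$ and $\varrho^2=d^2t$ gives
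$$\Lambda(\tau')-\Lambda(\tau)\ge\int_\tau^{\tau'}\langle\chi\rangle_t\,dt\qquad(\tau'>\tau>0).$$
So $\Lambda$ is strictly increasing, and convexity in $\log\tau$ makes it unbounded. The integrand is continuous, so the right derivative satisfies $\Lambda'_+(\tau)\ge\langle\chi\rangle_\tau$. Finally, convexity gives $\tau\Lambda'_+(\tau)\le\Lambda(e\tau)-\Lambda(\tau)$. ∎

### B.2 Averaging factorizations

For $S\in GL_n(\mathbb C)$, the pair $(X_0S^{-1},SY_0)$ factorizes $A$. Record its three relevant quantities as
$$\phi(S):=\Big(\|SM(0)S^{-1}\|_F^2,\ \|X_0S^{-1}\otimes SY_0\|_F^2,\ \|SM(0)S^{-1}\|_2\Big).$$
The middle entry is the cost. Let $\mathcal L\subset\mathbb R^3$ be the set of vectors that dominate some $\phi(S)$ entrywise.

**Lemma B.2.** *The set $\mathcal L$ is convex and closed. Each of its points dominates $\phi(S)$ for a real $S$.*

*Proof.* Each entry of $\phi$ is a convex function of a holomorphic function of $S$, so it is plurisubharmonic. It is unchanged by left multiplication by a unitary matrix, so it depends only on $P=S^*S$.

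Given $P_0,P_1\succ0$, put $S(z)=(P_0^{-1/2}P_1P_0^{-1/2})^{z/2}P_0^{1/2}$. The entries of $\phi(S(z))$ are subharmonic and independent of $\operatorname{Im}z$, hence convex in $\operatorname{Re}z$. The points $z=0,1$ correspond to $P_0,P_1$. This proves convexity.

The point $z=1/2$ corresponds to the geometric mean of $P_0$ and $P_1$, which is symmetric in its arguments (Bhatia, 2007, Chapter 4). The geometric mean of $P$ and $\bar P$ is therefore real. Since $X_0$ and $Y_0$ are real, $P$ and $\bar P$ give the same value of $\phi$. Their mean thus gives a real $S$ with no larger value.

For closedness, take real factorizations of bounded cost and rescale them so that $\|X\|_F=\|Y\|_F$. A subsequence converges to a factorization of $A$ with inner dimension $n=\operatorname{rank}A$. Every such factorization has the form $(X_0S^{-1},SY_0)$. ∎

### B.3 Interpolation on a disc

We use the matrix spectral factorization theorem (Wiener and Masani, 1957; Clancey and Gohberg, 1981). It states that a smooth positive definite matrix function on the unit circle equals $S(w)^*S(w)$, where $S$ is continuous and invertible on the closed disc and holomorphic inside.

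**Lemma B.3.** *If $wW$ is regular for every $|w|=1$, then*
$$\frac1{2\pi}\int_0^{2\pi}\big(f,\ n\chi,\ \rho\circ M\big)(e^{i\theta}W)\,d\theta\ \in\ \mathcal L .$$

*Proof.* Form $P(w)=\sum_iu_iu_i^*$ from the eigenvectors of $M(wW)$. It equals $\sum_i\Pi_i^*\Pi_i$, where $\Pi_i=v_iu_i^*$ are the spectral projections. So it is well defined, smooth, and positive definite on the circle. Let $S(w)$ be its spectral factor.

On the circle, $S(w)$ is a unitary matrix times the matrix with rows $u_i^*$. The inverse of the latter has columns $v_i$. Therefore $B(w):=S(w)M(wW)S(w)^{-1}$ is normal there, and
$$\|B(w)\|_F^2=f(wW),\qquad \|B(w)\|_2=\rho(M(wW)),$$
$$\|X_0S(w)^{-1}\otimes S(w)Y_0\|_F^2=n\chi(wW).$$
The three left sides are subharmonic in the disc and continuous on its closure. At $w=0$ they are the entries of $\phi(S(0))$. The submean inequality finishes the proof. ∎

*Proof of Theorem 4.1.* Almost every complex line through zero contains only finitely many irregular points. Hence almost every $W$ satisfies the hypothesis of Lemma B.3.

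Average that lemma over the ball $\|W\|_F\le d\sqrt\tau$. The vector is integrable by Lemma B.1, the ball is invariant under phases, and $\mathcal L$ is closed and convex. Thus
$$\big(\langle f\rangle_\tau,\ n\langle\chi\rangle_\tau,\ \langle\rho\circ M\rangle_\tau\big)\in\mathcal L .$$
Lemma B.2 supplies a real factorization, and Lemma B.1 with $n\le d$ gives the stated bounds. ∎

### B.4 The total and peak moments

*Bounds on $h$.* Suppose $\rho(A)<1$. Parseval's identity for $G(z)=\sum_{k\ge1}A^kz^{-k}$ gives $J_0\le dh^2$.

For the reverse bound, take $|z|=1$ and a unit vector $u$. Put $x=(zI-A)^{-1}u$, $y=Ax$, and $P=\sum_{k\ge1}(A^k)^\top A^k$. Since $zx=y+u$ and $x^*Px=\|y\|_2^2+y^*Py$,
$$\|y\|_2^2=2\operatorname{Re}(y^*Pu)+u^*Pu\le J_0(2\|y\|_2+1).$$
Together with the maximum principle, this gives $h\le2J_0+\frac12$.

We also have
$$\det(zI-(I+W)A)=\det(zI-A)\det(I-WG(z)). \tag{B.1}$$
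The right side has no zero in $|z|\ge1$ when $\|W\|_2<1/h$. By continuity, Theorem 4.1 gives $\|B\|_2\le1$ whenever $\tau\le\tau_*:=(dh)^{-2}$.

*Proof of Theorem 4.2.* The lower bounds follow from Jensen's inequality and Proposition 3.2.

For the upper bound, apply Theorem 4.1 with $\tau=\min\{\tau_r/e,\tau_*\}$. Then
$$\delta\ge r-\Lambda(\tau)\ge\Lambda(e\tau)-\Lambda(\tau)>0,$$
so $\gamma/\delta\le d/\tau$. Proposition 3.1 gives the claim. For $r=1$, take $\tau=\tau_1/e$, since $\|B\|_2\le\|B\|_F\le1$ holds automatically.

If $A$ has rank one, then $\Lambda(\tau)=\rho(A)^2+\tau\|A\|_F^2$. Hence $J_1=J_0=\|A\|_F^2/(1-\rho(A)^2)=1/\tau_1$.

For sharpness of the factor, let $A_0$ be diagonal with distinct positive entries and $\|A_0\|_F=1$. Take $A=\sqrt{1-\varepsilon}\,A_0$. For $A_0$, the point $W=0$ is regular and $\chi(0)=1$, so its smoothed energy is $1+\tau+o(\tau)$. Thus $\tau_1\sim\varepsilon$ for $A$ as $\varepsilon\downarrow0$.

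In (3.3), $\|YX\|_F^2\ge\mathcal E(A)$ forces $(1-\eta)\|X\|_F^2\le\varepsilon$. Also $\|X\|_F\|Y\|_F\ge\operatorname{tr}A$. Hence $J_1(A)\ge(\operatorname{tr}A)^2/\varepsilon$, and $\liminf\tau_1J_1\ge(\operatorname{tr}A_0)^2$. This value approaches $d$ as the entries of $A_0$ approach each other. ∎

*Proof of Theorem 4.3.* The lower bound is Proposition 3.2. For the upper bounds, assume $K_r<\infty$, which forces $\mathcal E(A)\le r$. When $r=1$, set $\tau_*=\infty$.

If $\mathcal E(A)<r$, apply Theorem 4.1 with $\tau=\min\{\tau_r,\tau_*\}$. Then $\|B\|_F^2\le r$ and $\|B\|_2\le1$. Using $\Lambda(e\tau)\le r(1+eK_r\tau)$, we get
$$\gamma\le edrK_r\quad\text{if }\tau=\tau_r,\qquad \gamma\le dr(eK_r+d^2h^2)\quad\text{if }\tau=\tau_* .$$

If $\mathcal E(A)=r$, then $\Lambda(\tau)\ge r$, so Theorem 4.1 gives $\gamma\le edrK_r$ for every $\tau$. Letting $\tau\downarrow0$ and using closedness gives
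$$\big(r,\ edrK_r,\ \rho(A)\big)\in\mathcal L. \tag{B.2}$$
The derivation of (B.2) needs no assumption on $\rho(A)$. For $r=1$, we have $\rho(A)\le1$ automatically.

In every case, Proposition 3.1 gives $T_r(A)\le3\gamma$. ∎

## Appendix C. The resolvent formula and its applications

### C.1 Proof of Proposition 4.5

Choose a disc centered at zero that contains the spectra of $A$ and of all the matrices $(I+W)A$, and outside which $d\sqrt\tau\|G(z)\|_2<1$. For $\lambda$ in this disc, $\frac2\pi\int\log|z-\lambda|\,dm(z)$ over the disc equals $|\lambda|^2$ plus a constant. By (B.1),
$$\Lambda(\tau)-\mathcal E(A)=\frac2\pi\int_{\rm disc}\mathbb E\log|\det(I-WG(z))|\,dm(z).$$
The law of $W$ is unitarily invariant on both sides. For fixed $z$, we may therefore replace $G(z)$ by the diagonal matrix $\Sigma$ of its decreasing singular values.

Averaging over the phase of $W$ turns the integrand into $\mathbb E\sum_i\log^+|\lambda_i(W\Sigma)|$. By Weyl's inequality and $\|W\|_2\le d\sqrt\tau$, this is at most $\sum_i\log^+(d\sqrt\tau\,\sigma_i)$. This proves the upper bound.

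For the lower bound, fix $j$ and let $W_j,\Sigma_j$ be the leading $j\times j$ blocks. Average over a common phase of the last $d-j$ columns of $W$. By subharmonicity, the result is at least the value with those columns set to zero. Then average over a common phase of the remaining columns. This gives
$$\mathbb E\log|\det(I-W\Sigma)|\ge\mathbb E\log|\det(I_j-W_j\Sigma_j)|\ge\mathbb E\log|\det W_j|+\sum_{i\le j}\log\sigma_i .$$

Write $W=d\sqrt\tau\,\Theta/\|\Theta\|_F$, with $\Theta$ a standard complex Gaussian matrix. Then $\mathbb E\log\|\Theta\|_F^2\le\log d^2$. By Gram–Schmidt, $|\det\Theta_j|^2$ is a product of Gamma variables with shapes $1,\dots,j$. Each has expected logarithm at least $-0.578>-\log2$. Hence $\mathbb E\log|\det W_j|\ge j\log\sqrt{\tau/2}$. Choose $j$ to be the number of singular values exceeding $\sqrt{2/\tau}$. ∎

### C.2 Proof of Theorem 5.1

Both $a^2/s+b^2s$ and $a/\sqrt s+b\sqrt s$ decrease strictly on $[1,a/b]$.

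*Upper bound.* Fix $s\in(t,a/b)$. Take $Y=\operatorname{diag}(s^{i/2})_{i=1}^d$ and $X=A_dY^{-1}$. Then $B=as^{-1/2}N+bs^{1/2}N^\top$, so $\|B\|_2\le a+b<1$. For large $d$,
$$\|B\|_F^2=(d-1)(a^2/s+b^2s)\le r-1 .$$
Also $\gamma\le d^2s^d$ and $J_0=O(d)$. Proposition 3.1 gives $T_r\le J_r=O(d^2s^d)$. Let $s\downarrow t$.

*Lower bound.* Fix $s\in(1,t)$, and put $\tau=2s^{-d}$ and $\varrho=a/\sqrt s$. Write $z=\zeta+ab/\zeta$ with $|\zeta|\ge\sqrt{ab}$. The three-term recurrence and the cofactor formula give
$$\det(zI-A_d)=\sum_{j=0}^d\zeta^{d-j}(ab/\zeta)^j,\qquad |G(z)_{1d}|=\frac{|z|a^{d-1}}{|\det(zI-A_d)|}\ge\frac{|z|a^{d-1}}{(d+1)|\zeta|^d}.$$
The set of $z$ with $|\zeta|\le u$ is an ellipse of area $\pi(u^2-a^2b^2/u^2)$. Proposition 4.5 and Fatou's lemma yield
$$\begin{aligned}
\liminf_{d\to\infty}\frac{\Lambda(\tau)}d&\ge2ab+\frac2\pi\int\log^+\frac{\varrho}{|\zeta|}\,dm(z)\\
&=2ab+2\int_{\sqrt{ab}}^{\varrho}\Big(u^2-\frac{a^2b^2}{u^2}\Big)\frac{du}u=\frac{a^2}s+b^2s>\theta .
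\end{aligned}$$
Thus $T_r\ge(\Lambda(\tau)-r)/(r\tau)\ge cs^d$ for some $c>0$ and all large $d$. Let $s\uparrow t$. ∎

### C.3 Proof of Theorem 5.2

Rescale $A$ so that $q=1$.

*First case.* Necessity follows from $m_k\ge\|A^k\|_F^2$. Conversely, in this regime Proposition B.4 of Liu (2026) gives an admissible law and $P\succ0$ with $\mathcal M^*(P)\preceq P$ whenever the eigenvalues of largest modulus are semisimple. The moments of that law are bounded.

*Second case.* Here $\mathcal E(A)=r$ and $\rho(A)\le1$. If some law has bounded moments, then $K_r<\infty$. By (B.2), $M(0)$ is similar to a matrix $B$ with $\|B\|_F^2\le\mathcal E(B)$. Equality in Schur's inequality makes $B$ normal, so $\ell=1$.

Conversely, if $\ell=1$, a real similarity makes $M(0)$ normal. The corresponding factorization has $\|B\|_F^2=r$ and $\|B\|_2\le1$, so Proposition 3.1 applies.

*Third case.* Here $\mathcal E(A)=r$ and $\rho(A)<1$. The quantity to estimate is $C_\varepsilon:=T_r(A/\sqrt{1+\varepsilon})$. If $\ell=1$, the second case bounds it above, and $m_1\ge\|A\|_F^2$ bounds it below.

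Let $\ell\ge2$. Theorem C.6 of Liu (2026), applied to $M(0)$ at rank one, states that over real $S$,
$$\min_{\kappa_2(S)^2\le K}\|SM(0)S^{-1}\|_F^2-\mathcal E(A)=\Theta\big(K^{-1/(\ell-1)}\big)\qquad(K\to\infty). \tag{C.1}$$
Because $X_0$ and $Y_0$ have rank $n$, the cost of $(X_0S^{-1},SY_0)$ is comparable to $\kappa_2(S)^2$, with constants depending only on $A$.

By (C.1), there is a factorization of $A$ with $\|B\|_F^2\le r(1+\varepsilon)$ and cost $O(\varepsilon^{-(\ell-1)})$. Its Schur form gives $\|B\|_2\le\rho(A)+\sqrt{r\varepsilon}\le1$ for small $\varepsilon$. Dividing $X$ by $\sqrt{1+\varepsilon}$ and applying Proposition 3.1 proves the upper bound.

Conversely, the gain of $A/\sqrt{1+\varepsilon}$ is at most the gain $h$ of $A$. The proof of Theorem 4.3, applied to this matrix and rescaled, gives a factorization of $A$ with inner dimension $n$, with $\|B\|_F^2\le r(1+\varepsilon)$, and with cost $O(C_\varepsilon+1)$. By (C.1), this cost is $\Omega(\varepsilon^{-(\ell-1)})$. This proves the lower bound. ∎
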